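# What Two Gradients Guarantee: Exact Conditions for Backward Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning (CL), training on a new task can improve an old task whose data are no longer available. Lin, Yang, Fan and Zhang gave sufficient conditions, based on gradient correlation, for such training to help the joint loss and the old loss. We replace their estimates by exact worst-case results, without assuming Lipschitz losses. Given the two initial task gradients, we compute the worst-case joint loss after $K$ gradient steps in closed form under an explicit correlation condition. We also give a necessary and sufficient correlation threshold for backward transfer. It holds for every $K$ if the new loss is convex, and for nonconvex losses whenever the old gradient is no longer than the new one. Both results rest on a geometric fact: the points that gradient descent can reach from a given initial gradient form exactly a ball, for all horizons in the convex case and up to an explicit horizon otherwise.

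## 1 Introduction

A continual learner should retain old tasks and, where possible, improve on them. Orthogonal-projection methods [2, 3] retain them by freezing the model on their input subspaces, which also prevents improvement. The CUBER method of Lin et al. [1] lifts this constraint when the new gradient is positively correlated with a stored gradient of the old task.

The analysis in [1] leaves the strength of this test open. Its main theorem allows a total step size proportional to the norm of the old gradient, which is small after training. Its guarantee for the old task requires correlation at every later iterate. Neither result has a matching lower bound. We therefore ask: *Exactly what do the two gradients available before training guarantee about the model after training?*

Our contributions are 1) the exact worst-case change of the joint loss, with two-sided bounds on a larger range that contains the whole range of [1, Theorem 1]; 2) the exact reachable set of gradient descent, and from it a necessary and sufficient condition for backward transfer; and 3) explicit training budgets that improve those of [1]. We also show that the convergence statements in [1, Theorem 1] must be replaced by statements about descent.

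## 2 Related work

**Knowledge transfer.** The closest work is [1], whose setting and update rules we adopt. Tiwari and Ji [4] use similar correlation tests for prompts, and their $K$-step descent guarantee concerns the current task. Zheng et al. [5] bound forgetting by gradient inner products accumulated during training. Yin et al. [6] give a sufficient and worst-case necessary condition for one step on a quadratic surrogate to decrease the joint loss. Our conditions cover many steps and involve only the initial gradients.

**Worst-case analysis.** Combining smooth convex inequalities between iterates, and matching them with Huber-type functions, is the performance estimation approach of [7, 8]. Rotaru et al. [9] obtain exact gradient-norm rates in this way. Potentials like our $\Phi_k,\Psi_k$ appear in control-theoretic analyses [10]. Zamani et al. [11] characterize the possible minimizers of a sum of convex functions. For $K=2$, and for the limit point under strong convexity, our ball reduces to a classical two-point inequality [12, Theorem 2.1.12]. We are not aware of an earlier description for general $K$.

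## 3 What do two gradients guarantee?

Let $\mathcal L_1,\mathcal L_2:\mathbb R^d\to\mathbb R$ be the old and new losses, and let $\mathcal F=\mathcal L_1+\mathcal L_2$. Let $w_0$ be the model learnt for task 1, and $S$ the input subspace of that task. The two update rules of [1] are:

- Rule #1: $w^c_{k+1}=w^c_k-\alpha\,\mathrm{Proj}_{S^\perp}\nabla\mathcal L_2(w^c_k)$, with $w_0^c=w_0$;
- Rule #2: $w_{k+1}=w_k-\alpha\nabla\mathcal L_2(w_k)$.

As in [1], both losses have $H/2$-Lipschitz gradients. Write $L=H/2$ and assume $0<\alpha\le 1/L$ throughout.

**Definition 1 (Admissible pair).** Fix vectors $a$ and $b\ne0$. A pair of $L$-smooth losses is admissible if $\nabla\mathcal L_1(w_0)=a$, $\nabla\mathcal L_2(w_0)=b$, and $\mathcal L_2-\frac\mu2\|\cdot\|^2$ is convex. The *convex case* is $0\le\mu<L$. The *nonconvex case* is $\mu=-L$, where the last requirement is automatic.

**Definition 2 (Worst-case joint change).** $W_K$ is the supremum of $\mathcal F(w_K)-\mathcal F(w_0)$ over admissible pairs.

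Theorem 1 of [1] assumes $B$-Lipschitz losses and, for some $\gamma\in(0,1)$,
$$\alpha KH<\gamma\|a\|/B,\qquad \langle a,b\rangle\ge\tfrac{2+\gamma^2}{4}\|a\|^2.\tag{1}$$
It asserts convergence to a minimizer or stationary point of $\mathcal F$. However, (1) gives $\|a+b\|\ge\frac32\|a\|$ and $\|\nabla\mathcal F(w_k)-(a+b)\|\le H\alpha KB<\|a\|$. Hence $\|\nabla\mathcal F(w_k)\|>\frac13\|\nabla\mathcal F(w_0)\|$ for all $k\le K$. The nonconvex bound stated there already holds at $k=0$, since $\|\nabla\mathcal F(w_0)\|^2\le2H(\mathcal F(w_0)-\inf\mathcal F)$ and $\alpha KH<1$.

What the proof in [1] establishes is that $\mathcal F$ decreases. We determine by how much. Set
$$D=L-\mu,\quad m=1-\alpha\mu,\quad q=1-\alpha L,\quad p_k=\alpha\sum_{i=0}^{k-1}m^i,\quad r_k=\alpha\sum_{i=0}^{k-1}q^i,$$
and abbreviate $p=p_K$, $r=r_K$. Define
$$y_\sigma=(p-r)(a+b)+[\sigma-L(p^2-r^2)]\,b,$$
$$G(\sigma)=-r\langle a+b,b\rangle+Lr^2\|b\|^2+\tfrac12\big(\|y_\sigma\|\|b\|-\langle y_\sigma,b\rangle\big),$$
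$$\sigma_0=\tfrac D2\,p_{K-1}\,p,\qquad \sigma_1=\tfrac D2\,p_{K-1}(2p-p_{K-1}).$$

**Theorem 1.** *Consider the convex case with any $K\ge1$, or the nonconvex case with $m^K\le2$.*

*(1) If $\langle a+b,b\rangle\ge H(p+r)\|b\|^2$, then $W_K=G(\sigma_1)$, and this value is attained.*

*(2) If $\langle a+b,b\rangle\ge Hr\|b\|^2$, or if $L(p-r)^2\ge\sigma_0$, then*
$$G(\sigma_1)\le W_K\le G(\sigma_0)\le G(\sigma_1)+\alpha Hp\|b\|^2.$$

For any $\langle a,b\rangle\ge0$, part (1) applies when $\alpha KH\le0.4$, and part (2) applies when $\alpha KH\le1$. The latter range contains every instance satisfying (1). For $\mu=0$, part (2) also applies whenever $\alpha KH\ge7$, with no correlation assumption. Its gap vanishes as $\alpha\to0$ with $\alpha K$ fixed. The proof is in Appendix B.

We next turn to the old task alone.

**Theorem 2.** *Consider the convex case with any $K\ge1$, or the nonconvex case with $m^K\le3$.*

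*(1) The set of displacements $w_0-w_K$ over all admissible pairs is exactly the closed ball with center $\frac{p+r}2b$ and radius $\frac{p-r}2\|b\|$.*

*(2) The largest possible value of $\mathcal L_1(w_K)-\mathcal L_1(w_0)$ is*
$$\frac1{2L}\Big[\Big(\big\|a-\tfrac L2(p+r)b\big\|+\tfrac L2(p-r)\|b\|\Big)^2-\|a\|^2\Big].$$

*(3) Let $a\ne0$. Then $\mathcal L_1(w_K)\le\mathcal L_1(w_0)$ for every admissible pair if and only if*
$$\frac{\langle a,b\rangle}{\|a\|\|b\|}\ \ge\ \epsilon_K^*:=\frac{p-r+Lpr\,\|b\|/\|a\|}{p+r}.$$

*If $\|a\|\le\|b\|$, part (3) holds in the nonconvex case for every $K$. In the convex case, all three parts hold for any step sizes $\alpha_k\in(0,1/L]$, with $p_{k+1}=(1-\alpha_k\mu)p_k+\alpha_k$, $r_{k+1}=(1-\alpha_kL)r_k+\alpha_k$ and $p_0=r_0=0$.*

Every point of the ball is reached on a quadratic loss, so nonquadratic losses reach nothing further. Some restriction on the nonconvex horizon is necessary, as part (1) fails in an example with $m^K=8$. The proof and the example are in Appendix C.

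The regime $\|a\|\le\|b\|$ is the one regarded as typical in [1], and part (3) settles it completely. For nonconvex losses and $\alpha\to0$ with $\alpha K=\tau$, the threshold tends to $(1+\|b\|/\|a\|)\tanh(\tau H/4)$.

## 4 Training budgets for backward knowledge transfer

The threshold $\epsilon_K^*$ is nondecreasing in $K$, because $p_K$, $r_K$ and $p_K/r_K$ are (Lemma 1). A learner can therefore compute in advance the largest number of steps for which Rule #2 is guaranteed not to harm the old task. The following consequences are easier to compare with [1]. Let $a_\perp$ be the component of $a$ orthogonal to $b$.

**Corollary 1.** *Consider the nonconvex case, which includes all $H/2$-smooth losses.*

*(1) If $\langle a,b\rangle\ge0$, $\|a_\perp\|\le\|b\|$ and $\alpha K\le1/H$, then $\mathcal F(w_K)\le\mathcal F(w_0)-\frac15\alpha K\|b\|^2$.*

*(2) If $0<\|a\|\le\|b\|$, $\langle a,b\rangle\ge\epsilon_2\|a\|\|b\|$ and $\alpha\le\frac{4\epsilon_2\|a\|}{HK(\|a\|+\|b\|)}$, then $\mathcal L_1(w_k)\le\mathcal L_1(w_0)$ for all $k\le K$.*

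*(3) Suppose $\nabla\mathcal L_1$ takes values in $S$ and $\|\mathrm{Proj}_Sb\|\ge\epsilon_1\|b\|$. If $W_K\le-(1-\epsilon_1^2)(p+Lp^2/2)\|b\|^2$, then $\mathcal F(w_K)\le\mathcal F(w_K^c)$.*

Condition (1) implies $\|a-b\|\le\|b\|$, and hence the hypotheses of part (1). The horizon grows by the factor $B/(\gamma\|a\|)$, and zero correlation suffices. The order $1/H$ is optimal: with $a=0$, linear $\mathcal L_2$ and $\mathcal L_1=\frac L2\|w-w_0\|^2$, we have $\mathcal F(w_K)>\mathcal F(w_0)$ once $\alpha K>4/H$.

Theorem 2(2) of [1] requires $\alpha\le4\epsilon_2\|a\|/(HBK^{3/2})$ and correlation at every iterate. Part (2) needs correlation only at $w_0$, and its step size bound is at least $\sqrt K/2$ times as large.

Part (3) compares the two rules over $K$ steps. For $K=1$ and $\langle a,b\rangle\ge0$, its condition holds when $\epsilon_1^2\ge\frac{3\alpha H}{4+\alpha H}$, whereas [1] requires $\epsilon_1^2\ge\frac{1+2\alpha H}{2+\alpha H}$. The corollary is proved in Appendix D.

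## 5 Conclusion

The initial gradient of a new task confines gradient descent to an explicit ball. This gives the exact correlation needed to guarantee backward transfer. A refinement that tracks function values gives the exact worst-case joint loss.

**Impact and limitations.** The results turn the correlation test of [1] into a certificate that can be checked before training. They concern two tasks and exact gradients. Optimality refers to Definition 1, so further information, such as a small Lipschitz constant or later gradients, may certify more. We do not determine $W_K$ exactly outside Theorem 1(1), or the nonconvex reachable set when $m^K>3$.

# Appendix

## A Estimates along the trajectory

### A.1 Scalar sequences

Note that $0\le q<\min\{1,m\}$ and $m-q=\alpha D$. Put $C_k=(p_k-r_k)/D$. Then $C_0=C_1=0$, $C_k>0$ for $k\ge2$, and
$$C_{k+1}=mC_k+\alpha r_k=qC_k+\alpha p_k.\tag{2}$$
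Set $\theta_1=\beta_1=0$, and for $k\ge2$ set
$$\theta_k=\frac{C_k}{r_kp_{k-1}},\qquad\beta_k=\frac{p_k}{r_kC_k}.$$

**Lemma 1.** *For $k\ge2$, the ratios $C_k/p_{k-1}$ and $C_k/p_k$ are nondecreasing, $\theta_k\le1$, and $q^2\beta_{k+1}\le m\beta_k$. In the convex case $1/\theta_k\ge2q^{k-1}$. In the nonconvex case $\theta_k\le m/2$.*

*Proof.* By (2), $C_k=\alpha\sum_{j<k}m^{k-1-j}r_j$. Thus $C_k/p_{k-1}$ is the mean of $r_1,\dots,r_{k-1}$ with weights proportional to $m^{-j}$, and $C_k/p_k$ is the corresponding mean of $r_0,\dots,r_{k-1}$. Since $r_j$ is nondecreasing, both means are nondecreasing and $\theta_k\le1$. Hence $\beta_k$ is nonincreasing for $k\ge2$, and $q^2\le m$ gives $q^2\beta_{k+1}\le m\beta_k$.

In the convex case $C_k\le\alpha^2k(k-1)/2$. The AM–GM inequality gives $r_kp_{k-1}\ge r_kr_{k-1}\ge\alpha^2k(k-1)q^{k-1}$.

In the nonconvex case put $h=\alpha L$, so that $m=1+h$ and $q=1-h$. Then $Lp_k=m^k-1$, $Lr_k=1-q^k$, and
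$$L^2(mr_kp_{k-1}-2C_k)=q+hq^k-(q+hq)^k.$$
This is nonnegative by convexity of $t\mapsto t^k$, since $q+h=1$. ∎

### A.2 Two potentials

Define $\chi$ by
$$\mathcal L_2(w_0-x)=\mathcal L_2(w_0)-\langle b,x\rangle+\tfrac L2\|x\|^2-D\chi(x).\tag{3}$$
Admissibility of $\mathcal L_2$ means exactly that $\chi$ and $\frac12\|\cdot\|^2-\chi$ are convex, with $\chi(0)=0$ and $\nabla\chi(0)=0$. By [12, Theorem 2.1.5], such a function has a 1-Lipschitz gradient and satisfies
$$\chi(x')\ge\chi(x)+\langle\nabla\chi(x),x'-x\rangle+\tfrac12\|\nabla\chi(x')-\nabla\chi(x)\|^2.$$
Let $x_k=w_0-w_k$, $v_k=\nabla\chi(x_k)$ and $u_k=x_k-v_k$, and put
$$\Psi_k=\chi(x_k)-\tfrac12\|v_k\|^2,\qquad\Phi_k=\langle u_k,v_k\rangle-\Psi_k.$$
At $(x,x')=(x_j,x_k)$, the inequality above becomes
$$\langle v_j,u_k\rangle\le\Phi_j+\Psi_k.\tag{4}$$
Taking $j=0$ or $k=0$ shows that both potentials are nonnegative. Rule #2 reads
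$$x_{k+1}=\alpha b+qu_k+mv_k.\tag{5}$$

Set $X_k=(p_kb-x_k)/D$ and $Y_k=(x_k-r_kb)/D$. Then
$$X_{k+1}=mX_k+\alpha u_k,\qquad Y_{k+1}=qY_k+\alpha v_k,\qquad r_kX_k+p_kY_k=C_kx_k.\tag{6}$$
For $k\ge1$ let $\hat v_k=v_k/p_k$ and $z_k=C_k\hat v_k-Y_k$, so that $z_1=0$. Equations (2), (5) and (6) give
$$r_kX_k=C_ku_k+p_kz_k,\qquad r_kX_{k+1}=C_{k+1}u_k+mp_kz_k,\tag{7}$$
$$C_{k+1}\hat v_k-Y_{k+1}=qz_k,\tag{8}$$
$$mp_k(b-\hat v_k)=DX_{k+1}+qu_k.\tag{9}$$
Finally, define $E_0=0$ and, for $k\ge1$,
$$M_k=\frac{\langle v_k,z_k\rangle}{r_k}-\frac{\beta_k}2\|z_k\|^2,\qquad E_k=mM_k+\frac{C_{k+1}}{r_kp_k}\Psi_k.$$

**Lemma 2.** *For $k\ge1$,*
$$\langle\hat v_k,X_{k+1}\rangle\ge E_k+\theta_{k+1}\Phi_k+\tfrac12q^2\beta_{k+1}\|z_k\|^2,\tag{10}$$
$$M_k\ge E_{k-1}-\theta_k\Psi_k,\tag{11}$$
$$E_k\ge mE_{k-1}+\frac\alpha{p_k}(1-m^k\theta_k)\Psi_k.\tag{12}$$

*Proof.* The second identity in (7) gives
$$\langle\hat v_k,X_{k+1}\rangle=E_k+\frac{C_{k+1}}{r_kp_k}\Phi_k+\frac m2\beta_k\|z_k\|^2.$$
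Now (10) follows from $r_k\le r_{k+1}$, Lemma 1 and $z_1=0$.

For $k=1$, both sides of (11) vanish. For $k\ge2$, (8) gives $\hat v_{k-1}=\hat v_k-(z_k-qz_{k-1})/C_k$. By the first identity in (7), and then by (4),
$$\begin{aligned}\langle\hat v_{k-1},X_k\rangle&=\theta_k\langle v_{k-1},u_k\rangle+\frac{\langle v_k,z_k\rangle}{r_k}-\beta_k\langle z_k-qz_{k-1},z_k\rangle\\&\le\theta_k(\Phi_{k-1}+\Psi_k)+M_k+\tfrac12q^2\beta_k\|z_{k-1}\|^2.\end{aligned}$$
Comparing with (10) at index $k-1$ proves (11).

By (2) and $p_k-p_{k-1}=\alpha m^{k-1}$,
$$\frac{C_{k+1}}{r_kp_k}-m\theta_k=\frac\alpha{p_k}(1-m^k\theta_k).$$
Substituting (11) into the definition of $E_k$ therefore gives (12). ∎

### A.3 Locating the last iterate

For $K\ge2$ put $\xi=Y_K/C_K$, so that $x_K=rb+(p-r)\xi$. Define the concave function
$$Z(\zeta)=\langle\zeta,b-\zeta\rangle=\tfrac14\|b\|^2-\|\zeta-b/2\|^2.$$
The point $x_K$ lies in the ball of Theorem 2 exactly when $Z(\xi)\ge0$.

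**Lemma 3.** *With $c_i=q^{K-i}+(1-m^i\theta_i)(m^{K-i}-q^{K-i})$,*
$$mC_KZ(\xi)\ge\sum_{i=1}^{K-1}c_i\frac{\alpha\Psi_i}{p_i}.$$

*Proof.* By (2) and (6), $\xi$ is the convex combination of $\hat v_1,\dots,\hat v_{K-1}$ with weights $\alpha q^{K-1-k}p_k/C_K$. By (9) and (10), $mp_kZ(\hat v_k)\ge DE_k+q\Psi_k/p_k$. Concavity yields
$$mC_KZ(\xi)\ge\alpha\sum_{k=1}^{K-1}q^{K-1-k}\Big(DE_k+\frac{q\Psi_k}{p_k}\Big).$$
Iterating (12) gives $E_k\ge\sum_{i=1}^km^{k-i}(1-m^i\theta_i)\alpha\Psi_i/p_i$. Insert this and use
$$\alpha D\sum_{k=i}^{K-1}q^{K-1-k}m^{k-i}=m^{K-i}-q^{K-i}.\qquad∎$$

## B Proof of Theorem 1

Smoothness gives
$$\mathcal L_1(w_0-x)-\mathcal L_1(w_0)\le-\langle a,x\rangle+\tfrac L2\|x\|^2,\tag{13}$$
with equality for $\mathcal L_1^*(w)=\langle a,w-w_0\rangle+\frac L2\|w-w_0\|^2$. Together with (3),
$$\mathcal F(w_K)-\mathcal F(w_0)\le-\langle a+b,x_K\rangle+L\|x_K\|^2-D\chi(x_K).\tag{14}$$
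For $K=1$ we have $x_1=\alpha b$ and $\chi\ge0$, and $\chi\equiv0$ is allowed. This proves the theorem in that case.

Let $K\ge2$ and $n=K-1$. Lemma 1 and the hypothesis give $m^i\theta_i\le1$ for $i\le n$. Hence $E_i\ge0$ for $i\le n$ by (12), and Lemma 3 gives
$$mC_KZ(\xi)\ge q\alpha\Psi_n/p_n\ge0.\tag{15}$$

**Step 1: a lower bound on $\chi(x_K)$.** By convexity and $x_K=p\xi+rX_K/C_K$,
$$\begin{aligned}\chi(x_K)&\ge\langle v_n,x_K\rangle-\tfrac12\|v_n\|^2-\Phi_n\\&=pp_n\langle\hat v_n,\xi\rangle-\tfrac12p_n^2\|\hat v_n\|^2+\frac{\langle\hat v_n,X_K\rangle}{\theta_K}-\Phi_n.\end{aligned}$$
Apply (10), using $qz_n=C_K(\hat v_n-\xi)$ and $\beta_KC_K^2/\theta_K=pp_n$. This gives
$$\chi(x_K)\ge\frac{pp_n}2\|\xi\|^2+\frac{p_n(p-p_n)}2\|\hat v_n\|^2+\frac{E_n}{\theta_K}.\tag{16}$$
In particular, $D\chi(x_K)\ge\sigma_0\|\xi\|^2$.

**Step 2: a refinement.** We claim that
$$D\chi(x_K)\ge\sigma_1\|\xi\|^2-Hp(p-r)Z(\xi).\tag{17}$$
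If $n=1$, then $\hat v_1=\xi$, and (15) and (16) suffice. Let $n\ge2$. Using successively (8), $C_K\ge qC_n$, (11) and Lemma 1,
$$\begin{aligned}\|\hat v_n\|^2-\|\xi\|^2&=\frac{2q}{C_K}\Big(\langle\hat v_n,z_n\rangle-\frac{q\|z_n\|^2}{2C_K}\Big)\ge\frac{2qr_n}{C_Kp_n}M_n\\&\ge-\frac{2qC_n\Psi_n}{C_Kp_np_{n-1}}\ge-\frac{2q\Psi_n}{p_n^2}.\end{aligned}$$
Also, (12) implies $E_n\ge q\alpha(1-m^n\theta_n)\Psi_n/p_n$. Since $p-p_n=\alpha m^n$, (16) yields
$$\chi(x_K)-\frac{\sigma_1}D\|\xi\|^2\ge-\frac{q\alpha\Psi_n}{p_n}\,\Lambda,\qquad\Lambda=m^n-\frac{1-m^n\theta_n}{\theta_K}.$$
With $\bar\theta=\max\{\theta_n,\theta_K\}$, we have $m\Lambda\le2m^K-m/\bar\theta$. Lemma 1 bounds the right side by $2(m^K-1)=Hp$ in the nonconvex case, and by $2(m^K-q^K)\le2Dp\le Hp$ in the convex case. Thus $\Lambda\le Hp/m$, and (15) proves (17).

**Step 3: maximizing over $\xi$.** Put $G_0=-r\langle a+b,b\rangle+Lr^2\|b\|^2$ and $s_\sigma=\sigma-L(p-r)^2$. Expanding with $\|\xi\|^2=\langle b,\xi\rangle-Z(\xi)$ gives
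$$-\langle a+b,x_K\rangle+L\|x_K\|^2-\sigma\|\xi\|^2=G_0-\langle y_\sigma,\xi\rangle+s_\sigma Z(\xi).\tag{18}$$
Moreover,
$$\langle y_\sigma,b\rangle-s_\sigma\|b\|^2=(p-r)\big(\langle a+b,b\rangle-Hr\|b\|^2\big).\tag{19}$$
If $Z(\xi)\ge0$ and $\kappa\le\|y\|/\|b\|$, then
$$-\langle y,\xi\rangle+\kappa Z(\xi)\le\tfrac12\big(\|y\|\|b\|-\langle y,b\rangle\big).\tag{20}$$
To see this, raise $\kappa$ to $\|y\|/\|b\|$ and complete the square in $\xi-b/2$.

For part (1), take $y=y_{\sigma_1}$ and $\kappa=s_{\sigma_1}+Hp(p-r)$. By (19) and the hypothesis, $\kappa\le\langle y,b\rangle/\|b\|^2\le\|y\|/\|b\|$. So (14), (17), (18) and (20) give $W_K\le G(\sigma_1)$.

For part (2), take $y=y_{\sigma_0}$ and $\kappa=s_{\sigma_0}$. The first hypothesis gives $\kappa\le\|y\|/\|b\|$ by (19), and the second gives $\kappa\le0$. Using Step 1 in place of (17), we obtain $W_K\le G(\sigma_0)$. The definition of $G$ also gives
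$$G(\sigma_0)-G(\sigma_1)\le(\sigma_1-\sigma_0)\|b\|^2=\tfrac D2\alpha m^np_n\|b\|^2\le\alpha Hp\|b\|^2.$$

**Step 4: attainment.** Let $y=y_{\sigma_1}$ and $\xi^*=\frac12(b-\|b\|y/\|y\|)$, with $\xi^*=0$ if $y=0$. Then $\eta^*=b-\xi^*$ is orthogonal to $\xi^*$, and (20) is an equality at $\xi^*$. Let $I$ be the segment $[0,p_n\xi^*]$, and define $\mathcal L_2$ through (3) by
$$\chi(x)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,I)^2.\tag{21}$$
This is admissible for any closed convex set $I$ containing $0$, and $\nabla\chi$ is the projection onto $I$.

Induction with (5) gives $v_k=p_k\xi^*$ and $u_k=r_k\eta^*$ for $k\le n$. Hence $x_K=p\xi^*+r\eta^*$, and
$$D\chi(x_K)=\tfrac D2\big(p^2-(p-p_n)^2\big)\|\xi^*\|^2=\sigma_1\|\xi^*\|^2.$$
With $\mathcal L_1=\mathcal L_1^*$, (14) is an equality, and (18) shows that the joint change equals $G(\sigma_1)$. ∎

## C Proof of Theorem 2

**(1)** The case $K=1$ is immediate, so let $K\ge2$.

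*Every point of the ball is reached, for every $K$.* A point $x$ of the ball lies on a concentric sphere with diameter $[r'b,p'b]$, where $r\le r'\le p'\le p$. Thus $x=p'\zeta+r'\eta$ with $\zeta+\eta=b$ and $\zeta\perp\eta$.

For a quadratic new loss with Hessian $A$, we have $x_K=\phi(A)b$, where $\phi$ is a polynomial with $\phi(\mu)=p$ and $\phi(L)=r$. Choose $\lambda,\lambda'\in[\mu,L]$ with $\phi(\lambda)=p'$ and $\phi(\lambda')=r'$. Let $A$ act as $\lambda$ on the span of $\zeta$ and as $\lambda'$ on its orthogonal complement. Then $x_K=x$. This argument also covers varying step sizes.

*No other point is reached with constant steps.* By Lemma 3, it suffices to prove $c_i\ge0$. With $j=K-i$, this means
$$m^i\theta_i\big(1-(q/m)^j\big)\le1.\tag{22}$$
This is clear in the convex case and for $i=1$.

In the nonconvex case with $i\ge2$, put $\rho=m^{-j}$. Since $m^j+q^j\ge2$, we have $1-(q/m)^j\le2(1-\rho)$. Lemma 1 and $m^K\le3$ give $m^i\theta_i\le\frac32m\rho$. So the left side of (22) is at most $3m\rho(1-\rho)$.

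- If $j=1$, then $K\ge3$ and $m\le3^{1/3}<3/2$. The bound equals $3(1-1/m)<1$.
- If $j\ge2$, then $K\ge4$ and $m\le3^{1/4}<4/3$. The bound is at most $3m/4<1$.

*Varying steps in the convex case.* Let $m_k=1-\alpha_k\mu$, $q_k=1-\alpha_kL$ and $V_k=(v_{k+1}-m_kv_k)/\alpha_k$. Equations (2), (5) and (6) hold with these coefficients. In particular, $b-V_k=(u_{k+1}-q_ku_k)/\alpha_k$.

Expand $Z(V_k)$ and apply (4) to its two cross terms. With $T_k=L\Phi_k+\mu\Psi_k\ge0$, this gives
$$\alpha_kZ(V_k)\ge L(\Phi_{k+1}-m_k\Phi_k)+\mu(\Psi_{k+1}-q_k\Psi_k)\ge T_{k+1}-m_kT_k.$$
We have $\hat v_1=V_0$, and for $k\ge1$ concavity gives
$$p_{k+1}Z(\hat v_{k+1})\ge m_kp_kZ(\hat v_k)+\alpha_kZ(V_k).$$
By induction, $p_kZ(\hat v_k)\ge T_k\ge0$. Since $\xi$ is a convex combination of the $\hat v_k$, we conclude that $Z(\xi)\ge0$.

**(2)** The right side of (13) equals $(\|a-Lx\|^2-\|a\|^2)/(2L)$, and $\mathcal L_1^*$ attains it. Maximizing over the ball gives the formula.

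**(3)** The expression in part (2) is nonpositive exactly when
$$\big\|a-\tfrac L2(p+r)b\big\|\le\|a\|-\tfrac L2(p-r)\|b\|.\tag{23}$$
Squaring gives $(p+r)\langle a,b\rangle\ge(p-r)\|a\|\|b\|+Lpr\|b\|^2$, which is the stated condition. Conversely, that condition and Cauchy–Schwarz imply $Lp\|b\|\le2\|a\|$. The right side of (23) is then nonnegative, so the squaring is reversible.

Now take the nonconvex case with $\|a\|\le\|b\|$ and arbitrary $K$. If the condition holds, then $m^K=1+Lp\le3$, so part (2) applies. If it fails, the expression in part (2) is positive. The quadratic construction attains that expression for every $K$, and so increases the old loss. ∎

**Failure of the ball at a longer nonconvex horizon.** Take $L=\alpha=1$, $K=3$ and $b=(2,3)$, so that $m^K=8$, $r=1$ and $p=7$. In (21), let $I$ be the triangle with vertices $(0,0),(2,0),(4,-1)$. Then (5) gives $v_1=(2,0)$, $x_2=(6,3)$, $v_2=(4,-1)$ and $x_3=(10,1)$. Since $\langle x_3-b,7b-x_3\rangle=-8$, the point $x_3$ lies outside the ball.

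## D Proof of Corollary 1

**(1)** Put $t=\alpha KL\le\frac12$. Then $m^K\le e^t<2$ and $Hr\le1$, so Theorem 1(2) applies. Since $p-r=H\theta_Krp_{K-1}\le p_{K-1}$, we have $s_{\sigma_0}\ge0$. By (19), $\langle y_{\sigma_0},b\rangle\ge0$. Splitting $y_{\sigma_0}$ along $b$ and $b^\perp$ gives
$$\|y_{\sigma_0}\|\|b\|-\langle y_{\sigma_0},b\rangle\le(p-r)\|a_\perp\|\|b\|.$$
Therefore
$$W_K\le-\Big[r(1-Lr)-\frac{p-r}2\Big]\|b\|^2.$$
From $\frac34t\le1-e^{-t}\le Lr\le\frac12$ we get $Lr(1-Lr)\ge\frac{15}{32}t$. The binomial theorem gives $L(p-r)/2\le\cosh t-1\le0.26\,t$. The difference of these bounds exceeds $t/5$, as required.

**(2)** Put $h=\alpha L$, $P=Lp$ and $R=Lr$. Then $PR=P-R+1-(1-h^2)^K$, so
$$P-R\le PR\le P-R+Kh^2\le\tfrac{Kh}2(P+R).$$
The last inequality follows by comparing coefficients in
$$P-R=2\sum_{j\ge1}\binom K{2j}h^{2j},\qquad P+R=2\sum_{j\ge1}\binom K{2j-1}h^{2j-1}.$$
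Hence $\epsilon_K^*\le(1+\|b\|/\|a\|)\,\alpha KH/4\le\epsilon_2$. The same holds with any $k\le K$ in place of $K$, and Theorem 2(3) applies.

**(3)** Rule #1 leaves $\mathcal L_1$ unchanged. Let $b'=\mathrm{Proj}_{S^\perp}b$ and $x_k^c=w_0-w_k^c$. Smoothness gives $\|x_{k+1}^c\|\le m\|x_k^c\|+\alpha\|b'\|$, so $\|x_K^c\|\le p\|b'\|$. It follows that
$$\mathcal F(w_K^c)-\mathcal F(w_0)\ge-\langle b',x_K^c\rangle-\tfrac L2\|x_K^c\|^2\ge-(1-\epsilon_1^2)\Big(p+\frac{Lp^2}2\Big)\|b\|^2\ge W_K.\qquad∎$$
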